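\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{parameterization}[theorem]{Parameterization}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\kde}{\mathrm{KDE}}
\newcommand{\CP}{\mathrm{CP}}

\title{Spectral Sparsification of Kernel Graphs\\ at and below the Cost of Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
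A kernel function turns $n$ points in $\R^d$ into a complete weighted graph, which is too large to write down when $n$ is large. Bakshi, Indyk, Kacham, Silwal and Zhou showed that if all weights are at least $\tau$, then a $(1\pm\eps)$ spectral sparsifier can be built from $\Ot(n/(\eps^2\tau^3))$ kernel density estimation (KDE) queries. They asked for the right dependence on $\tau$.

We show that $O(n\log^2 n\,(\eps^{-2}+\log^2(1/\tau)))$ queries suffice for every kernel, which is optimal for black-box algorithms up to logarithmic factors. For the Gaussian, Laplacian and exponential kernels we also avoid the cost of the queries themselves. We give an algorithm with running time $\Ot(nd/\eps^2)\cdot\exp(O(\log^2(1/\tau)/\log n))$, whose overhead is smaller than every fixed power of $1/\tau$ when $\tau=n^{-o(1)}$. We further show that for $\tau=n^{-c}$ the problem can be solved in truly subquadratic time for \emph{every} constant $c$. For large $c$ it is equivalent to $(1+\Theta(1/c))$-approximate bichromatic closest pair, up to a constant factor in the saving in the exponent. Under SETH, this saving tends to zero as $c$ grows. Our algorithms need only algebraic connectivity at least $n\tau$, so individual weights may be arbitrarily small.
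\end{abstract}

\section{Introduction}

Let $X=\{x_1,\dots,x_n\}\subset\R^d$ and let $k:\R^d\times\R^d\to[0,1]$ be a symmetric function. The \emph{kernel graph} of $X$ is the complete graph on $[n]$ with weights $w_{ij}=k(x_i,x_j)$. The main examples are the Gaussian kernel $e^{-\|x-y\|_2^2}$, the Laplacian kernel $e^{-\|x-y\|_1}$ and the exponential kernel $e^{-\|x-y\|_2}$, which we call the \emph{standard kernels}. Spectral clustering and graph-based learning use this graph through its Laplacian matrix $L$. For such purposes it can be replaced by an \emph{$\eps$-sparsifier}, that is, a sparse weighted graph $H$ with
\[(1-\eps)L\preceq L_H\preceq(1+\eps)L.\]
The difficulty is to find $H$ without evaluating all $\binom n2$ weights.

Bakshi, Indyk, Kacham, Silwal and Zhou \cite{BIKSZ} approached this problem through data structures for kernel density estimation. We use the following form of their primitive, where $\tau>0$ is a parameter.

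\begin{definition}[KDE Queries]\label{def:kde}
A KDE data structure of accuracy $\eta$ for $S\subseteq[n]$ answers a query $x_i$ with a number $\kde_S(x_i)$ that, with high probability, lies in $[W,(1+\eta)W]$, where $W=\sum_{j\in S}(w_{ij}+\tau)$.
\end{definition}

When all weights are at least $\tau$, one gets such an answer from a query in the sense of \cite{BIKSZ} by rescaling and adding $\tau|S|$. For $\eta=\Theta(1/\log n)$, the data structures of \cite{CKNS} take time $\Ot(d/\tau^{p})$ per query and per preprocessed point. Here $p=0.173+o(1)$ for the Gaussian kernel and $p=0.1+o(1)$ for the exponential kernel (see Section~\ref{sec:prelim}). Throughout, $\Ot$ hides powers of $\log(n/\tau)$.

Assuming all weights are at least $\tau$, the algorithm of \cite{BIKSZ} computes an $\eps$-sparsifier with $\Ot(n/(\eps^2\tau^3))$ edges and as many KDE queries. That paper also derives from \cite{ACSS} a lower bound of $n\cdot2^{\log^{0.32}(1/\tau)}$ under the Strong Exponential Time Hypothesis (SETH), and poses the dependence on $\tau$ as an open problem.

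\subsection{Our Results}

We work under a weaker assumption than \cite{BIKSZ}.

\begin{parameterization}\label{par}
The second smallest eigenvalue of $L$ is at least $n\tau$.
\end{parameterization}

This holds if every weight is at least $\tau$. It also allows data whose distant parts interact only through intermediate points. All of our algorithms output $O(n\log n/\eps^2)$ edges and succeed with high probability. Table~\ref{tab} compares them with earlier bounds.

\begin{table}[ht]
\centering\small
\caption{Sparsification of Gaussian kernel graphs. The overhead is the running time divided by $\Ot(nd/\eps^2)$, and $\ell=\ln(1/\tau)$. We omit $o(1)$ terms in exponents.}\label{tab}
\begin{tabular}{l|c|c}
Algorithm & Overhead & Exponent of $n$ when $\tau=n^{-c}$\\\hline
Bakshi et al.\ \cite{BIKSZ} & $\tau^{-3.173}$ & $1+3.173c$\\
Alman et al.\ \cite{ACSS} & $\exp(O(\sqrt{\ell\log n}))$ & $1+O(\sqrt c)$\\
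Uniform sampling (Remark~\ref{rem:prior}) & $\tau^{-1}$ & $1+c$\\\hline
Theorem~\ref{thm:i1} & $\tau^{-0.173}$ & $1+0.173c$\\
Theorem~\ref{thm:i2} & $\exp(21\ell^2/\ln n)$ & $1+21c^2$\\
Theorem~\ref{thm:i3} & & $2-\Omega(c^{-1/3}/\log 2c)$ for $c\ge1$
\end{tabular}
\end{table}

Our first result removes the polynomial dependence on $\tau$ from the reduction to KDE.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}(a)]\label{thm:i1}
For every kernel, an $\eps$-sparsifier can be computed with $O(n\log^2n\,(\eps^{-2}+\log^2(1/\tau)))$ KDE queries and kernel evaluations. The total time is $\Ot(nd/(\eps^2\tau^{p}))$, where $p=0.173+o(1)$ for the Gaussian and Laplacian kernels and $p=0.1+o(1)$ for the exponential kernel.
\end{theorem}

A black-box algorithm needs $\Omega(n/(\eps^2\log n))$ queries (Proposition~\ref{prop:query}). By using the geometry directly, however, we can be much faster than $n$ queries to the data structures above.

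\begin{theorem}[Informal; see Theorem~\ref{thm:main}(b)]\label{thm:i2}
For the standard kernels, an $\eps$-sparsifier can be computed in time
\[\Ot\Big(\frac{nd}{\eps^2}\Big)\cdot\exp\Big(\frac{21\ln^2(1/\tau)}{\ln n}\Big).\]
\end{theorem}

For every $\gamma>0$, the overhead is thus at most $\tau^{-\gamma}$ once $n\ge\tau^{-21/\gamma}$. The running time is $\Ot(nd/\eps^2)$ for all $\tau\ge\exp(-O(\sqrt{\log n\log\log n}))$. The earlier bounds in Table~\ref{tab} achieve this only when $1/\tau$ is polylogarithmic.

At the other extreme, the earlier bounds are all at least quadratic once $\tau\le1/n$. We show that every inverse polynomial $\tau$ admits a subquadratic algorithm, and we identify the problem that governs its exponent.

\begin{theorem}[Informal; see Theorems~\ref{thm:main}(c) and~\ref{thm:hard}]\label{thm:i3}
Fix a standard kernel and a constant $c\ge1$, and let $\tau=n^{-c}$. An $\eps$-sparsifier can be computed in time
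\[\Ot\big(n^{2-\Omega(c^{-1/3}/\log 2c)}+n^{3/2}d/\eps^2\big).\]
More generally, exponent $2-\delta$ for $(1+\frac1{70c})$-approximate bichromatic closest pair gives exponent $2-\delta/8$ for sparsification. Conversely, for $c\ge80$, exponent $2-\delta$ for sparsification gives exponent $2-\delta$ for $(1+\frac{80}c)$-approximate bichromatic closest pair.
\end{theorem}

It follows that, under SETH, the exponent tends to $2$ as $c\to\infty$. It also follows that an overhead depending on $\tau$ alone must be $\tau^{-\Omega(1)}$, which strengthens the lower bound of \cite{BIKSZ}. There is no conflict with Theorem~\ref{thm:i2}, because the hard instances have $1/\tau\ge n$.

We do not determine the best exponent $p$ in Theorem~\ref{thm:i1}. We also do not prove that Theorem~\ref{thm:i2} is tight, although Proposition~\ref{prop:barrier} gives an obstacle to replacing its $O(c^2)$ by $o(c^2)$.

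\section{Technical Overview}

\paragraph{Resistances as a sum of few bicliques.}
A sparsifier is obtained by sampling each pair $ij$ with probability proportional to $w_{ij}R_{ij}$, where $R_{ij}$ is the effective resistance \cite{SS}. The algorithm of \cite{BIKSZ} samples in proportion to $w_{ij}$ alone, and pays $\tau^{-3}$ for ignoring $R_{ij}$. We use the fact that resistances are approximately squared distances in $O(\log n)$ dimensions. For each coordinate and each scale, cut the line into equal intervals and color them cyclically with six colors. Pairs of non-adjacent colors define bicliques, and a weighted sum of these polylogarithmically many bicliques approximates every $R_{ij}$ within a constant factor. Sampling by $w_{ij}R_{ij}$ therefore reduces to sampling by $w_{ij}$ inside a few bicliques. The resistances are not known in advance. We add a multiple of the complete graph and halve it repeatedly, using each sparsifier to estimate the resistances needed for the next.

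\paragraph{Overestimates suffice.}
Inside a biclique we may sample from any weights $\hat w_{ij}\ge w_{ij}$ and then reject. The cost depends only on the \emph{total} of the overestimates, so some pairs may be overestimated by huge factors. Our three algorithms differ only in the choice of $\hat w$. For Theorem~\ref{thm:i1} we use a tree of KDE data structures.

\paragraph{Short codes.}
Let $\ell=\ln(1/\tau)$. For a standard kernel, $k^{1/\ell}$ is the same kernel at a larger bandwidth, and it is at least $1/e$ on all pairs with $k\ge\tau$. Random codes of $b$ bits estimate it with subgaussian error of order $b^{-1/2}$. Raising the estimate to the power $\ell$ inflates its mean by only $\exp(O(\ell^2/b))$. With $b\approx\frac12\log_2n$, a table of all pairs of codes has size $O(n)$, and we sample from the table. This gives Theorem~\ref{thm:i2}.

\paragraph{Closest pairs.}
When $\tau=n^{-c}$, a relative error of order $1/c$ in a distance changes a relevant weight by only a small power of $n$. We split the points into small blocks and bound all weights between two blocks using their approximate closest pair. In the other direction, a sparsifier reveals the weight of the cut between two point sets, and this weight is dominated by their nearly closest pairs.

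\section{Further Related Works}

\begin{remark}[Kernel graphs]\label{rem:prior}
Under Parameterization~\ref{par}, every effective resistance is at most $2/(n\tau)$. By \cite{SS}, $O(n\log n/(\eps^2\tau))$ uniformly random pairs then give a sparsifier. This already improves on \cite{BIKSZ}, and it is the strongest previous bound we know for the standard kernels in high dimension when $\tau=n^{-o(1)}$. Alman, Chu, Schild and Song \cite{ACSS} combine random projection with well-separated pair decompositions. They pay for the worst distortion of any pair, whereas Theorem~\ref{thm:i2} pays for the expected distortion. Quanrud \cite{Q} obtains nearly linear time for smooth kernels, a class that excludes the standard ones. Macgregor and Sun \cite{MS} use KDE to build a sparse graph that preserves cluster structure, which is a weaker guarantee than spectral approximation. Shah, Silwal and Xu \cite{SSX} improve KDE-based algorithms for matrix--vector products, the top eigenvalue and the sum of entries.
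\end{remark}

\begin{remark}[Implicit graphs]
Cut sparsifiers can be built from $\Ot(n/\eps^2)$ exact cut queries \cite{RSW,PRW}. Chen, Khanna and Nagda \cite{CKN} sparsify hypergraphs with $\poly(n)$ cut and edge-sampling queries. The closest precursor of our reduction is the work of Jambulapati, Li and Tian \cite{JLT}, who compute an $n^{o(1)}$-factor spectral approximation from products with the Laplacian. They too discretize low-dimensional distances into clique structures, and Lemma~\ref{lem:cover} is a variant of that idea. KDE queries do not supply the accurate signed products that their oracle provides. Covers by pairs of low-resistance sets appear in \cite[Section 7]{ACSS}, and bucketing of the resistance embedding appears in \cite{KMM}. Halving a regularizer is the method of \cite{LMP,KLMMS}.
\end{remark}

\begin{remark}[Codes and hardness]
Our codes are randomly rounded Fourier features \cite{RR}; see \cite{RL} for related binary codes. Table lookup on short random codes goes back to near neighbor search \cite{KOR}, where trading preprocessing for query time is well understood \cite{ALRW}. Our hardness proof follows the usual route from closest pair problems to kernel sums \cite{BIS,ACSS}, using Rubinstein's theorem \cite{Rub} and the embedding of \cite{KOR}.
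\end{remark}

\subsection{Preliminaries}\label{sec:prelim}

We assume that $n$ is larger than a constant, that $1/n\le\eps\le1/2$, and that $\ell=\ln(1/\tau)$ lies in $[1,n]$. For smaller $\eps$ or larger $\ell$ our bounds are no better than quadratic. ``With high probability'' means with probability $1-n^{-C}$ for any desired constant $C$. We work in the real RAM model, with unit-cost elementary functions, rounding, and sampling from standard distributions.

Let $\chi_{ij}\in\R^n$ be the difference of the $i$th and $j$th standard basis vectors, so that $L=\sum_{i<j}w_{ij}\chi_{ij}\chi_{ij}^\top$. Let $J=nI-\one\one^\top$ be the Laplacian of the unweighted complete graph. Then $L\preceq J$, and Parameterization~\ref{par} says that $L\succeq\tau J$. For $\lambda>0$ put
\[L_\lambda=L+\lambda J,\qquad R^\lambda_{ij}=\chi_{ij}^\top L_\lambda^+\chi_{ij}.\]
Taking the trace of $L_\lambda^+L_\lambda$ gives
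\begin{equation}\label{eq:foster}
\sum_{i<j}(w_{ij}+\lambda)R^\lambda_{ij}=n-1.
\end{equation}

\begin{definition}[Regularized Sparsifier]
A weighted graph $H$ on $[n]$ is an \emph{$(\eps,\lambda)$-sparsifier} if $-\eps L_\lambda\preceq L_H-L\preceq\eps L_\lambda$.
\end{definition}

We will compute $(\eps,\tau)$-sparsifiers for arbitrary $X$. Under Parameterization~\ref{par} we have $L_\tau\preceq2L$, so an $(\eps/2,\tau)$-sparsifier is an $\eps$-sparsifier.

\paragraph{KDE data structures.}
Given $\eta$ and $\mu$, the data structures of \cite{CKNS} estimate $z=\sum_{j\in S}w_{ij}$ by a number in $[z,(1+\eta)z+\mu|S|]$, with high probability. They take time $\Ot(d/(\eta^2\mu^p))$ per query and per preprocessed point, with $p$ as in the introduction (see \cite{SSX} for this formulation and \cite[Table 1]{BIKSZ} for the exponents). Taking $\mu=\eta\tau$ and adding $\tau|S|$ implements Definition~\ref{def:kde} without any assumption on the weights.

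\paragraph{Closest pairs.}
For constants $\eta,\delta\in(0,1]$, let $\CP(\eta,\delta)$ be the following statement: given two sets of $g$ points in $\{0,1\}^b$ at minimum Hamming distance $D^*$ from each other, one can output a number in $[D^*,(1+\eta)D^*]$ with probability $2/3$ in time $g^{2-\delta}\poly(b,\log g)$. We always take SETH to apply to randomized algorithms.

\begin{theorem}[{\cite[Theorem 1.5]{ACW}}]\label{thm:acw}
For $\eta\le1/2$, $\CP(\eta,\delta)$ holds with $\delta=\Omega(\eta^{1/3}/\log(1/\eta))$.
\end{theorem}

\begin{theorem}[\cite{Rub}]\label{thm:rub}
Under SETH, for every $\delta>0$ there is $\eta>0$ such that $\CP(\eta,\delta)$ is false.
\end{theorem}

\section{Algorithmic Building Blocks}

\subsection{Covering Squared Distances by Bicliques}

A \emph{biclique} is a pair $(A,B)$ of disjoint nonempty subsets of $[n]$. It \emph{covers} the pairs with one end in $A$ and the other in $B$.

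\begin{lemma}[Biclique Cover]\label{lem:cover}
Let $z_1,\dots,z_n\in\R^q$ satisfy $0<a\le\|z_i-z_j\|_2\le a'$ for all $i\ne j$. There are $m=O(q\log(2qa'/a))$ bicliques $(A_s,B_s)$ and coefficients $\gamma_s>0$, computable in time $O(nq\log(2qa'/a))$, such that
\[\rho_{ij}:=\sum_{s\,:\,(A_s,B_s)\text{ covers }ij}\gamma_s
\qquad\text{satisfies}\qquad
\|z_i-z_j\|_2^2\le\rho_{ij}\le43\|z_i-z_j\|_2^2 .\]
\end{lemma}

\begin{proof}
For each coordinate $t\in[q]$ and each power of two $r\in[a/(8\sqrt q),a']$, give $i$ the color $\lfloor z_i(t)/r\rfloor\bmod6$. There are nine unordered pairs of colors whose difference is $2$, $3$ or $4$ modulo $6$. For each of them, take the biclique formed by the two color classes, if both are nonempty, with coefficient $32r^2$.

Fix $i\neq j$ and let $\Delta_t=|z_i(t)-z_j(t)|$. For given $t$ and $r$, at most one biclique covers $ij$. If one does, the two floors differ by at least $2$, so $r<\Delta_t$. Summing over $r$, coordinate $t$ contributes at most $32\cdot\frac43\Delta_t^2\le43\Delta_t^2$ to $\rho_{ij}$.

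Suppose $\Delta_t\ge a/(2\sqrt q)$. Then the power of two $r$ with $2r\le\Delta_t<4r$ is one of our scales. At this scale the floors differ by $2$, $3$ or $4$, so coordinate $t$ contributes at least $32r^2\ge2\Delta_t^2$. The remaining coordinates have $\sum_t\Delta_t^2\le a^2/4\le\|z_i-z_j\|_2^2/4$. Hence $\rho_{ij}\ge\frac32\|z_i-z_j\|_2^2$.
\end{proof}

\subsection{Edge Sampling from KDE Queries}

\begin{definition}[Edge Sampler]\label{def:sampler}
An \emph{edge sampler with overhead $\Lambda\ge1$} for a biclique $(A,B)$ consists of implicit numbers $\hat w_{ij}\ge w_{ij}$ for $(i,j)\in A\times B$, a known number
\[Z\le\Lambda\sum_{(i,j)\in A\times B}(w_{ij}+\tau),\]
and a randomized procedure. Each call to the procedure, independently of the others, returns the pair $(i,j)$ together with $\hat w_{ij}$ with probability $\hat w_{ij}/Z$. With the remaining probability it returns nothing.
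\end{definition}

Our first sampler uses the multi-level KDE structure of \cite{BIKSZ}. We add rejection, in the manner of \cite{JVV}, to make the probabilities exact.

\begin{lemma}\label{lem:kde}
For every kernel and biclique one can build, with high probability, an edge sampler with overhead $4$ and $\hat w_{ij}=w_{ij}+\tau$. It uses KDE data structures of accuracy $1/\lceil\log_2n\rceil$ on sets of total size $O(n\log n)$. The construction makes at most $n$ queries, and each call makes $O(\log n)$ queries and kernel evaluations.
\end{lemma}

\begin{proof}
Let $\eta=1/\lceil\log_2n\rceil$. Halve $B$ recursively to get a binary tree, and build a KDE data structure at every internal node. At a leaf $\{j\}$ use the exact value $\kde_{\{j\}}(x_i)=w_{ij}+\tau$. Only $O(n^2)$ different queries can occur, and we store each answer when it is first computed. We may therefore regard all answers as fixed in advance, and with high probability all are correct.

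For a node $S$ of height $h(S)$, put $U_S(i)=(1+\eta)^{h(S)}\kde_S(x_i)$. If $S$ has children $S_1$ and $S_2$, then
\[U_{S_1}(i)+U_{S_2}(i)\le(1+\eta)^{h(S)}\sum_{j\in S}(w_{ij}+\tau)\le U_S(i).\]
Let $Z=\sum_{i\in A}U_B(i)$. Since $(1+\eta)^{1/\eta+1}\le4$, the overhead is at most $4$.

A call picks $i\in A$ with probability $U_B(i)/Z$ and walks down from the root. From $S$ it moves to a child $S'$ with probability $U_{S'}(i)/U_S(i)$, and with the remaining probability it stops and returns nothing. The probabilities telescope, so it picks $i$ and reaches the leaf $j$ with probability $(w_{ij}+\tau)/Z$.
\end{proof}

For the Laplacian kernel we use the classical embedding of $\ell_1$ into squared Euclidean space.

\begin{lemma}\label{lem:lap}
For the Laplacian kernel, after $\Ot(nd)$ preprocessing, an edge sampler with overhead $O(1)$ can be built with the query bounds of Lemma~\ref{lem:kde} from \emph{Gaussian} KDE data structures in dimension $O(\ell^2\log n)$.
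\end{lemma}

\begin{proof}
Let $b=O(\ell^2\log n)$, and let $\beta_{t,u}$, for $t\in[b]$ and $u\in[d]$, be independent two-sided Brownian motions. Put $y_i(t)=b^{-1/2}\sum_u\beta_{t,u}(x_i(u))$. After sorting each coordinate, these values can be sampled in time $O(ndb)$. Let $D_{ij}=\|x_i-x_j\|_1$ and $D'_{ij}=\|y_i-y_j\|_2^2$. Then $D'_{ij}$ is $D_{ij}$ times the mean of $b$ independent squared standard Gaussians. So with high probability $|D'_{ij}-D_{ij}|\le D_{ij}/(2\ell)$ for all pairs, and hence $|\min(D'_{ij},\ell)-\min(D_{ij},\ell)|\le1/2$.

Writing $w'_{ij}=e^{-D'_{ij}}$, we conclude that $\max(w'_{ij},\tau)$ and $\max(w_{ij},\tau)$ agree within a factor of $2$. Thus $w_{ij}\le2(w'_{ij}+\tau)\le8(w_{ij}+\tau)$. Apply Lemma~\ref{lem:kde} to $w'$, and double both $\hat w$ and $Z$.
\end{proof}

\subsection{Edge Sampling from Short Codes}

\begin{definition}[Divisible Kernel]
A kernel $k$ is \emph{divisible} if it can be evaluated in time $O(d)$ and, for every $s\ge1$, one can sample in time $O(d)$ a vector $\omega\in\R^d$ such that $\E\cos\langle\omega,x-y\rangle=k(x,y)^{1/s}$ for all $x,y$.
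\end{definition}

The standard kernels are divisible. For the Gaussian kernel take $\omega\sim N(0,\frac2sI)$. For the Laplacian kernel take independent Cauchy coordinates of scale $1/s$. For the exponential kernel take $\omega=G/(s|G_0|)$, with $G\sim N(0,I)$ and $G_0\sim N(0,1)$ independent.

Let $\sigma_{ij}=w_{ij}^{1/\ell}$ and $\bar\sigma_{ij}=\max(\sigma_{ij},1/e)$, so that $\bar\sigma_{ij}^{\,\ell}=\max(w_{ij},\tau)$. We generate \emph{codes} $u_1,\dots,u_n\in\{\pm1\}^b$ as follows. Independently for each position $t\in[b]$, draw $\omega$ with $s=\ell$ and a uniform $\varphi\in[0,2\pi)$. Then draw the signs $u_i(t)$, independently over $i$, with means $\cos(\langle\omega,x_i\rangle+\varphi)$. For $i\ne j$,
\[\E\,u_i(t)u_j(t)=\tfrac12\E\cos\langle\omega,x_i-x_j\rangle=\tfrac12\sigma_{ij}.\]
So $\hat\sigma_{ij}=\frac2b\langle u_i,u_j\rangle$ has mean $\sigma_{ij}$. It is a sum of $b$ independent terms, each in an interval of length $4/b$. By Hoeffding's lemma (Theorem~\ref{thm:aux}(a)),
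\begin{equation}\label{eq:mgf}
\E\exp\big(\theta(\hat\sigma_{ij}-\sigma_{ij})\big)\le\exp(2\theta^2/b)\qquad\text{for all }\theta\in\R.
\end{equation}

\begin{lemma}\label{lem:moment}
Let $b\ge3$ and $F_{ij}=\max(\hat\sigma_{ij},0)^\ell$. Then
\[\Pr[F_{ij}\ge w_{ij}]\ge\tfrac14\qquad\text{and}\qquad\E F_{ij}\le\max(w_{ij},\tau)\exp(2e^2\ell^2/b).\]
\end{lemma}

\begin{proof}
The number of positions where $u_i$ and $u_j$ agree is binomial, with success probability $\frac12+\frac14\sigma_{ij}>1/b$. By Theorem~\ref{thm:aux}(b), it is at least its mean with probability at least $1/4$. In that case $\hat\sigma_{ij}\ge\sigma_{ij}$, and so $F_{ij}\ge w_{ij}$.

For the second claim let $\xi=\hat\sigma_{ij}-\sigma_{ij}$. We have $\hat\sigma_{ij}\le\bar\sigma_{ij}+\xi\le\bar\sigma_{ij}\exp(\xi/\bar\sigma_{ij})$, and therefore $F_{ij}\le\bar\sigma_{ij}^{\,\ell}\exp(\ell\xi/\bar\sigma_{ij})$. Now apply \eqref{eq:mgf} with $\theta=\ell/\bar\sigma_{ij}\le e\ell$.
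\end{proof}

\begin{lemma}\label{lem:short}
For a divisible kernel and any biclique one can build, in time $\Ot(nd)$ and with high probability, an edge sampler with overhead $O(\log n)\cdot\exp(21\ell^2/\ln n)$. Each call takes time $\Ot(1)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\frac12\log_2n\rceil$. Then $4^b\le4n$, and $2e^2\ell^2/b\le21\ell^2/\ln n$ because $4e^2\ln2<21$. Generate $T=O(\log n)$ independent families of codes, and let $\hat w_{ij}=\sum_{t=1}^TF^{(t)}_{ij}$. By Lemma~\ref{lem:moment}, $\hat w_{ij}\ge w_{ij}$ for all pairs, except with probability $n^2(3/4)^T$.

Let $A^t_u$ and $B^t_u$ be the sets of vertices of $A$ and of $B$ with code $u$ in family $t$. For each of the at most $4Tn$ triples $(t,u,v)$, compute the mass
\[|A^t_u|\,|B^t_v|\,\max\big(\tfrac2b\langle u,v\rangle,0\big)^\ell .\]
These masses sum to $Z=\sum_{A\times B}\hat w_{ij}$. A call chooses a triple in proportion to its mass, and then chooses $i\in A^t_u$ and $j\in B^t_v$ uniformly. It returns $(i,j)$ with probability $\hat w_{ij}/Z$, and it computes $\hat w_{ij}$ from the codes.

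By Lemma~\ref{lem:moment} and Markov's inequality, with probability at least $1/2$,
\[Z\le2T\exp(21\ell^2/\ln n)\sum_{A\times B}(w_{ij}+\tau).\]
Run the construction $O(\log n)$ times and keep the run with the smallest $Z$. With high probability, every run has $\hat w\ge w$ and some run satisfies this bound.
\end{proof}

\subsection{Edge Sampling from Closest Pairs}

\begin{lemma}\label{lem:cp}
Let $\tau=n^{-c}$ for a constant $c\ge1$, and suppose that $\CP(\frac1{70c},\delta)$ holds. For a divisible kernel and any biclique one can build, in time $\Ot(nd+n^{2-\delta/8})$ and with high probability, an edge sampler with overhead $O(\sqrt n)$. Each call takes time $O(\log n)$.
\end{lemma}

\begin{proof}
Let $\eta=1/(70c)$ and generate codes of length $b=O(\eta^{-2}\log n)$. By \eqref{eq:mgf}, with high probability $|\hat\sigma_{ij}-\sigma_{ij}|\le\eta$ for all pairs. Note that $\hat\sigma_{ij}=2-4D/b$ when $u_i$ and $u_j$ have Hamming distance $D$.

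Let $g=\lceil n^{1/8}\rceil$, and split each of $A$ and $B$ into $O(n/g)$ blocks of size at most $g$. For each pair of blocks $A'\subseteq A$ and $B'\subseteq B$, run the closest pair algorithm on their codes, padding with repeated points if needed. Taking the median of $O(\log n)$ runs gives, with high probability, a number $\hat D\in[D^*,D^*+\eta b]$, where $D^*\le b$ is the minimum distance. The total time is $\Ot((n/g)^2g^{2-\delta})=\Ot(n^{2-\delta/8})$.

Put $\tilde\sigma=2-4\hat D/b+5\eta$, and let $i^*j^*$ be a heaviest pair in $A'\times B'$. The two error bounds give $\sigma_{i^*j^*}\le\tilde\sigma\le\sigma_{i^*j^*}+6\eta$. Define $\hat w_{ij}=\tilde\sigma^\ell$ on all of $A'\times B'$. Then $\hat w_{ij}\ge w_{ij}$, and
\[\hat w_{ij}\le(\bar\sigma_{i^*j^*}+6\eta)^\ell\le\max(w_{i^*j^*},\tau)\exp(6e\eta\ell)\le n^{1/4}(w_{i^*j^*}+\tau),\]
since $\ell=c\ln n$ and $6e/70<1/4$. Summing over all pairs of blocks,
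\[Z:=\sum_{A\times B}\hat w_{ij}\le g^2n^{1/4}\sum_{A\times B}(w_{ij}+\tau).\]
A call picks a pair of blocks in proportion to its total $\hat w$, and then a uniform pair inside it.
\end{proof}

\section{Spectral Sparsification}

The following algorithm halves the regularization of a sparsifier. In it, $C$ is a large constant.

\begin{mdframed}
\begin{algorithm}[Refining a Sparsifier]\label{alg}\mbox{}
\begin{description}
\item[Input:] Dataset $X$, a number $\lambda\in[\tau,2)$, a $(1/2,2\lambda)$-sparsifier $H$, and accuracy $\eps$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item From $H$, compute vectors $z_1,\dots,z_n\in\R^{O(\log n)}$ by Lemma~\ref{lem:embed}.
\item Apply Lemma~\ref{lem:cover} to these vectors, obtaining $(A_s,B_s)$, $\gamma_s$ and $\rho$.
\item Build an edge sampler for each $(A_s,B_s)$, with parameters $\hat w^s$ and $Z_s$. Set $M=1+\sum_s\gamma_sZ_s$ and $N=\lceil CM\eps^{-2}\ln n\rceil$.
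\item Start from the empty graph $H'$ and perform $N$ independent trials:
\begin{enumerate}
\item Choose $s$ with probability $\gamma_sZ_s/M$ and call its sampler. With the remaining probability $1/M$, do nothing.
\item If a pair $ij$ is returned, then with probability $w_{ij}/\hat w^s_{ij}$ add it to $H'$ with weight $M/(N\rho_{ij})$.
\end{enumerate}
\end{enumerate}
\item[Output:] The graph $H'$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{theorem}[Sparsification of Kernel Graphs]\label{thm:main}
Given any $n$ points in $\R^d$ and parameters $\eps,\tau$, one can compute with high probability an $(\eps,\tau)$-sparsifier with $O(n\log n/\eps^2)$ edges, within each of the following bounds.
\begin{enumerate}
\item[(a)] For any kernel, the algorithm makes $O(n\log^2n\,(\eps^{-2}+\ell^2))$ KDE queries and kernel evaluations, and uses $\Ot(n/\eps^2)$ further time. Its KDE data structures have accuracy $\Theta(1/\log n)$ and are built on sets of total size $\Ot(n)$. The total time is $\Ot(nd/(\eps^2\tau^{0.173+o(1)}))$ for the Gaussian and Laplacian kernels, and $\Ot(nd/(\eps^2\tau^{0.1+o(1)}))$ for the exponential kernel.
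\item[(b)] For a divisible kernel, the time is $\Ot(nd\,\eps^{-2}\exp(21\ell^2/\ln n))$.
\item[(c)] For a divisible kernel and $\tau=n^{-c}$ with $c\ge1$ constant, the time is $\Ot(n^{2-\delta/8}+n^{3/2}d/\eps^2)$ whenever $\CP(\frac1{70c},\delta)$ holds. One can take $\delta=\Omega(c^{-1/3}/\log2c)$.
\end{enumerate}
Under Parameterization~\ref{par}, and in particular when all weights are at least $\tau$, the same bounds hold for computing an $\eps$-sparsifier.
\end{theorem}

The proof needs two lemmas. The first rests on the resistance embedding of Spielman and Srivastava. As usual, its failure probability is lowered by increasing the dimension by a constant factor.

\begin{theorem}[{\cite[Theorem 2]{SS}}]\label{thm:ss}
Consider a connected graph with $n$ vertices and $m$ edges, whose weights have ratio at most $r$. In time $m\cdot\poly(\log(nr))$ one can compute vectors in $\R^{O(\log n)}$, one per vertex, whose squared distances are with high probability within a factor $1\pm\frac12$ of the effective resistances, for all pairs.
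\end{theorem}

Call a graph \emph{bounded} if its edge weights lie between $(n/\tau)^{-O(1)}$ and $(n/\tau)^{O(1)}$.

\begin{lemma}[Estimating Resistances]\label{lem:embed}
Let $\lambda\in[\tau,2)$, and let $H$ be a bounded $(1/2,2\lambda)$-sparsifier with $O(n\log n)$ edges. In time $\Ot(n)$ one can compute $z_1,\dots,z_n\in\R^{O(\log n)}$ such that, with high probability, for all $i\ne j$,
\[\frac2{3n}\le R^\lambda_{ij}\le\|z_i-z_j\|_2^2\le18R^\lambda_{ij}\le\frac{36}{\tau n}.\]
\end{lemma}

\begin{proof}
The outer inequalities follow from $\tau J\preceq L_\lambda\preceq3J$ and $\chi_{ij}^\top J^+\chi_{ij}=2/n$.

Add a new vertex to $H$ and join it to every other vertex with weight $2\lambda n$. Grounding the new vertex shows that the effective resistance between $i$ and $j$ in this graph is
\[\chi_{ij}^\top(L_H+2\lambda nI)^{-1}\chi_{ij}=\chi_{ij}^\top(L_H+2\lambda J)^+\chi_{ij}.\]
The equality holds because the two matrices preserve $\one^\perp$ and agree on it. By the assumption on $H$,
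\[\tfrac12L_\lambda\preceq\tfrac12L_{2\lambda}\preceq L_H+2\lambda J\preceq\tfrac32L_{2\lambda}\preceq3L_\lambda.\]
So this resistance lies in $[\frac13R^\lambda_{ij},2R^\lambda_{ij}]$. Apply Theorem~\ref{thm:ss} and scale the vectors by $\sqrt6$.
\end{proof}

\begin{lemma}[One Refinement]\label{lem:refine}
Let $\lambda$ and $H$ be as in Lemma~\ref{lem:embed}, and suppose that edge samplers with overhead $\Lambda$ can be built with high probability. Then, with high probability, Algorithm~\ref{alg} outputs a bounded $(\eps,\lambda)$-sparsifier with $O(n\log n/\eps^2)$ edges. It builds $O(\ell\log^2n)$ samplers, makes $O(\Lambda n\log n/\eps^2)$ sampler calls and kernel evaluations, and uses $\Ot(\Lambda n/\eps^2)$ further time.
\end{lemma}

\begin{proof}
Condition on the outcome of Steps 1--3, and assume that they succeed. By Lemmas~\ref{lem:embed} and~\ref{lem:cover}, there are $O(\log n\,(\ell+\log\log n))=O(\ell\log^2n)$ bicliques, and
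\begin{equation}\label{eq:rho}
R^\lambda_{ij}\le\rho_{ij}\le800R^\lambda_{ij}.
\end{equation}
Each $\rho_{ij}$ can be evaluated in time $\Ot(1)$. By Definition~\ref{def:sampler}, the bound $\tau\le\lambda$, and \eqref{eq:foster},
\[M\le1+\Lambda\sum_{i<j}(w_{ij}+\tau)\rho_{ij}\le1+800\Lambda(n-1).\]
Hence $N=O(\Lambda n\log n/\eps^2)$, which gives the stated costs.

A trial adds the pair $ij$ with probability exactly
\[\sum_{s\,:\,(A_s,B_s)\text{ covers }ij}\frac{\gamma_sZ_s}M\cdot\frac{\hat w^s_{ij}}{Z_s}\cdot\frac{w_{ij}}{\hat w^s_{ij}}=\frac{w_{ij}\rho_{ij}}M,\]
where both sides are read as $0$ if $w_{ij}=0$. Therefore $\E L_{H'}=L$. Since $M\ge1$, we have $N/M=\Theta(\log n/\eps^2)$. By \eqref{eq:foster} and \eqref{eq:rho}, the expected number of added edges is at most $800nN/M$. A Chernoff bound shows that their number is $O(n\log n/\eps^2)$ with high probability. The range of $R^\lambda_{ij}$ in Lemma~\ref{lem:embed} then shows that $H'$ is bounded.

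It remains to prove concentration. Let $\beta=M/N$ and $P=(L_\lambda^+)^{1/2}$. Define $Y_t=(\beta/\rho_{ij})P\chi_{ij}\chi_{ij}^\top P$ if trial $t$ adds $ij$, and $Y_t=0$ if it adds nothing. These matrices are independent, and $0\preceq Y_t\preceq\beta I$ by \eqref{eq:rho}. Moreover $\sum_t\E Y_t=PLP\preceq I$. Consequently $\|Y_t-\E Y_t\|\le\beta$, and
\[\sum_t\E(Y_t-\E Y_t)^2\preceq\sum_t\E Y_t^2\preceq\beta I.\]
Theorem~\ref{thm:aux}(c) now gives
\[\Pr\big[\|P(L_{H'}-L)P\|\ge\eps\big]\le2n\exp\big(-3\eps^2/(8\beta)\big)\le2n^{1-3C/8}.\]
Both $L_{H'}$ and $L$ vanish on $\one$, and $L_\lambda$ is positive definite on $\one^\perp$. So the bound $\|P(L_{H'}-L)P\|\le\eps$ says precisely that $H'$ is an $(\eps,\lambda)$-sparsifier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\lceil\log_2(2/\tau)\rceil$, and let $\lambda_h=2^{r-h}\tau$ for $0\le h\le r$. Then $\lambda_0\in[2,4)$ and $\lambda_r=\tau$. The empty graph is a $(1/2,\lambda_0)$-sparsifier, because $L\preceq J\preceq\frac12L_{\lambda_0}$. For $h=1,\dots,r$, run Algorithm~\ref{alg} with $\lambda=\lambda_h$ on the previous graph. Use accuracy $1/2$ for $h<r$ and accuracy $\eps$ for $h=r$.

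By Lemma~\ref{lem:refine} and a union bound, the last graph is with high probability an $(\eps,\tau)$-sparsifier with $O(n\log n/\eps^2)$ edges. In total we build $O(\ell^2\log^2n)$ samplers and make $O(\Lambda n\log n\,(\eps^{-2}+\ell))$ calls and kernel evaluations.

For (a), use Lemma~\ref{lem:kde}. Then $\Lambda=4$, each sampler costs at most $n$ queries, and each call costs $O(\log n)$. The running times follow from the data structures in Section~\ref{sec:prelim}, with Lemma~\ref{lem:lap} for the Laplacian kernel. For (b), use Lemma~\ref{lem:short}. For (c), use Lemma~\ref{lem:cp} and Theorem~\ref{thm:acw}. The final assertion follows on replacing $\eps$ by $\eps/2$.
\end{proof}

The Laplacian solver and the spectral clustering algorithm of \cite{BIKSZ} access the kernel graph only through a sparsifier, so Theorem~\ref{thm:main} can be substituted directly into both.

\section{Hardness for Spectral Sparsification}

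The hard instances below have all weights at least $\tau$, so the results also apply under the assumption of \cite{BIKSZ}. Algorithms need only succeed with probability $9/10$.

\subsection{Running Time}

\begin{theorem}\label{thm:hard}
Fix a standard kernel, $c\ge80$ and $\delta\in(0,1]$. Suppose that $1/2$-sparsifiers of kernel graphs with all weights at least $n^{-c}$ can be computed in time $n^{2-\delta}\poly(d,\log n)$. Then $\CP(80/c,\delta)$ holds. Consequently, under SETH:
\begin{enumerate}
\item[(a)] for every $\delta>0$ there is a $c$ for which no such algorithm exists;
\item[(b)] there is $p_0>0$ such that no algorithm computes $1/2$-sparsifiers in time $\Ot(n\,\poly(d)/\tau^{p_0})$ for all $n$ and $\tau$.
\end{enumerate}
\end{theorem}

We first turn a gap in distances into a gap in weights, while keeping every weight large.

\begin{lemma}\label{lem:gap}
Fix a standard kernel, and let $\eta\in(0,1]$ and $r,\ell_0\ge1$. Given $n$ points in $\{0,1\}^b$, one can map them to $\R^d$ with $d=O(\eta^{-2}\log n)$ in time $O(nbd)$, and compute $\kappa\ge e^{-\ell_0}$, so that the following holds with high probability. All weights are at least $e^{-\ell_0}$. Pairs at Hamming distance at most $r$ have weight at least $\kappa$. Pairs at distance at least $(1+\eta)r$ have weight at most $\kappa e^{-\eta\ell_0/40}$.
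\end{lemma}

\begin{proof}
As in \cite{KOR}, let each new coordinate be the parity of a random set of old coordinates, each included independently with probability $(1-e^{-1/r})/2$. Two points at distance $D$ differ in a new coordinate with probability $\phi(D)=(1-e^{-D/r})/2$. With high probability, for every pair, the fraction $h$ of differing coordinates is within $\eta/50$ of $\phi(D)$. The function $\phi$ is increasing, and
\[\phi((1+\eta)r)-\phi(r)=\frac{1-e^{-\eta}}{2e}\ge\frac\eta{4e}\ge0.09\eta.\]
Let $h_0=\phi(r)+\eta/50$. Then near pairs have $h\le h_0$, and far pairs have $h\ge h_0+\eta/20$.

Scale the cube so that the kernel equals $e^{-\ell_0h}$ in the Gaussian and Laplacian cases, and $e^{-\ell_0\sqrt h}$ in the exponential case. Let $\kappa$ be its value at $h_0$. The claims follow because $h\le1$, $h_0+\eta/20\le1$, and both $h$ and $\sqrt h$ have slope at least $1/2$ on $(0,1]$.
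\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take two sets of $g$ points at minimum distance $D^*$. The case $D^*=0$ is detected by sorting, so assume $D^*\ge1$. Let $n=2g$, $\eta=80/c$ and $\ell_0=c\ln n$, so that $e^{-\eta\ell_0/40}=n^{-2}$.

For each $r\in[b]$, apply Lemma~\ref{lem:gap} and compute a $1/2$-sparsifier. Accept $r$ if the cut between the two sets has weight at least $\kappa/2$ in the sparsifier. If $D^*\le r$, the true cut has weight at least $\kappa$, so we accept. If $D^*\ge(1+\eta)r$, it has weight at most $g^2\kappa/n^2=\kappa/4$, so we reject. Repeat each test $O(\log 2b)$ times and take the majority. With probability $2/3$, the least accepted value $r_0$ satisfies $r_0\le D^*<(1+\eta)r_0$, and we output $(1+\eta)r_0$.

Part (a) now follows from Theorem~\ref{thm:rub}. For (b), take the $c$ that (a) provides for $\delta=1/2$, and set $p_0=1/(2c)$.
\end{proof}

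We next consider small $c$. In a \emph{$(1+\eta)$-near neighbor query} to a set $P\subseteq\{0,1\}^b$ with a given radius $r\ge1$, we must distinguish distance at most $r$ from $P$ from distance at least $(1+\eta)r$.

\begin{proposition}\label{prop:barrier}
Fix $c\in(0,1]$ and $\gamma>0$, and let $\eta=c/5440$. Suppose that $1/2$-sparsifiers of Gaussian kernel graphs with all weights at least $n^{-c}$ can be computed in time $n^{1+\gamma c^2}\poly(d,\log n)$. Then a batch of $m^{1/(4\eta^2)}$ such queries to a set of $m$ points can be answered in amortized time $m^{O(\gamma)}\poly(b,\log m)$. The constant in the exponent is absolute.
\end{proposition}

\begin{proof}
Assume $m\ge8$, and round the number of queries up to a multiple $N$ of $m$. Replace each data point by $N/m$ copies, so that there are $n=2N$ points in total. Apply Lemma~\ref{lem:gap} with $\ell_0=(40/\eta)\ln(8m)$.

Append $O(\log n)$ further coordinates. On the data points they are zero. On each query $q$ they form an independent random sign vector $v_q$, scaled so that $\|v_q\|_2^2=4\ell_0$. With high probability, $6\ell_0\le\|v_q-v_{q'}\|_2^2\le16\ell_0$ for all distinct queries. Every weight is then at least $e^{-17\ell_0}\ge m^{-1360/\eta}\ge n^{-c}$.

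Let $W=e^{-4\ell_0}\kappa N/m$. A query with a near neighbor has weighted degree at least $W$. A query that is far from all data points receives weight at most $Wme^{-\eta\ell_0/40}=W/8$ from the data. It receives at most $Ne^{-6\ell_0}\le Wme^{-\ell_0}\le W/8$ from the other queries. So the degrees in a $1/2$-sparsifier answer all the queries. The amortized time is $n^{\gamma c^2}\poly(b,\log m)$, and $n^{\gamma c^2}=O(m^{5440^2\gamma/4})$.
\end{proof}

Thus an exponent $1+o(c^2)$ in Theorem~\ref{thm:i2} would give an amortized query exponent that tends to $0$ with $\eta$. In the hashing model of \cite{ALRW}, space $m^{1+\rho_u}$ and query time $m^{\rho_q}$ require $(1+\eta)\sqrt{\rho_q}+\eta\sqrt{\rho_u}\ge\sqrt{1+2\eta}$. For $\rho_u=1/(4\eta^2)+O(1)$, this forces $\rho_q\ge1/4-O(\eta)$. Batch algorithms are not confined to that model, so this is an obstacle rather than a lower bound.

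\subsection{Number of KDE Queries}

The query bound in Theorem~\ref{thm:main}(a) holds for arbitrary symmetric weights. In that generality it is nearly tight.

\begin{proposition}\label{prop:query}
Let $n^{-1/2}<\eps\le1/4$ and $\tau=n^{-3}$. Suppose an algorithm accesses weights in $[\tau,1]$ only through exact KDE queries on subsets of its choice, and outputs an $\eps$-sparsifier. Then it makes $\Omega(n/(\eps^2\log n))$ queries in the worst case.
\end{proposition}

\begin{proof}
By \cite{ACK}, in this range of $\eps$, a randomized sketch of unweighted $n$-vertex graphs that determines all cuts within $1\pm2\eps$ with probability $3/4$ needs $\Omega(n/\eps^2)$ bits.

Given an unweighted graph, give its edges weight $1$ and its non-edges weight $\tau$. This changes each cut by at most $1/n$. So an $\eps$-sparsifier determines all the original cuts within $1\pm2\eps$, once estimates below $1/2$ are rounded to zero. The answer to a query $(S,x_i)$ is determined by the number of neighbors of $i$ in $S$, which takes $O(\log n)$ bits.

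By Hoeffding's inequality and a union bound over all graphs, there is a fixed list of $O(n^2)$ random strings such that, on every graph, the algorithm succeeds for at least $3/4$ of them. A random index into this list, together with the answers to the $Q$ queries, is therefore a valid sketch. It has $O((Q+1)\log n)$ bits.
\end{proof}

\section{Auxiliary Inequalities}

\begin{theorem}\label{thm:aux}\mbox{}
\begin{enumerate}
\item[(a)] \emph{(Hoeffding \cite{Hoe}.)} If $Y$ takes values in an interval of length $a$, then $\E e^{\theta(Y-\E Y)}\le e^{\theta^2a^2/8}$ for all real $\theta$.
\item[(b)] \emph{(Greenberg and Mohri \cite{GM}.)} If $Y$ is binomial with $b$ trials and success probability $p>1/b$, then $\Pr[Y\ge bp]>1/4$.
\item[(c)] \emph{(Matrix Bernstein \cite{Tro}.)} Let $X_t$ be independent symmetric $n\times n$ matrices with $\E X_t=0$, $\|X_t\|\le\beta$ and $\|\sum_t\E X_t^2\|\le v$. Then
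\[\Pr\Big[\Big\|\sum_tX_t\Big\|\ge\eps\Big]\le2n\exp\Big(\frac{-\eps^2}{2v+2\beta\eps/3}\Big).\]
\end{enumerate}
\end{theorem}

\end{document}
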